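# The Exact Worst-Case Price of Asymmetric Outcome Constraints over Convex Utility Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision makers often pursue vertical equity by guaranteeing each player a minimum percentage of total utility. Breugem and Van Wassenhove (2022) bounded the resulting loss over compact, convex, and monotone utility sets. They proved tightness for equal maximum achievable utilities and particular percentages summing to one. Under the same assumptions, we determine the worst-case loss exactly, for every vector of percentages with sum at most one and every positive vector of maximum achievable utilities. A model with one shared resource attains it. Our formula is a maximum over subsets of players. Evaluating it is NP-hard, but it admits a fully polynomial approximation scheme, and it reduces to $n-1$ quadratic functions for $n$ players under an ordering condition. We also obtain the exact worst case when only four high-level parameters are known, and when the shares in an efficient allocation are known. For two players with equal maximum achievable utilities, guaranteeing one of them 20% costs at most 1.3% of total utility, against an earlier bound of 16.7%.

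**Keywords:** vertical equity • price of fairness • outcome constraints • resource allocation • worst-case analysis

## 1. Introduction

Many organizations allocate scarce resources under targets stated as percentages. A donor may ask that half of the clients of a health program come from a hard-to-reach group. A government may reserve part of the benefit of a vaccination campaign for the elderly. Such outcome constraints are easy to verify, but they reduce total utility. The parties usually agree on them before the operational details are known, so they need a bound on the loss that uses little information.

Breugem and Van Wassenhove (2022) provide such a bound for compact, convex, and monotone utility sets. Their tight instances have equal maximum achievable utilities and percentages that sum to one. They report having found no tight instance when the sum is smaller. Yet a target for a single group is of this kind, and their vaccine application shows sizeable gaps between the bound and the realized loss. It has remained unclear how much of such a gap is inherent in a worst-case analysis.

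We make two contributions, both under the assumptions of that paper. First, we find the exact worst-case price for all percentages and all positive maximum achievable utilities (Theorem 1). No smaller bound holds in terms of these inputs. The formula involves a choice of a subset of players, which can be made by sorting under an ordering condition (Theorem 2). In general the choice is NP-hard, but the value can be approximated efficiently to any precision (Theorem 5).

Second, we solve the problem for a decision maker with less or more information. Theorem 3 gives the exact worst case in terms of the number of players, the smallest percentage, the sum of the percentages, and the ratio of the smallest to the largest maximum achievable utility. For equal maximum achievable utilities and percentages with a sum strictly between zero and one, it tells precisely when the earlier bound is tight (Corollary 1). Theorem 4 gives the exact worst case when the shares in an efficient allocation are known.

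Section 2 reviews the literature, and Section 3 sets up the model. Section 4 states the results. Sections 5 and 6 apply them to health delivery and vaccine allocation, and Section 7 concludes.

## 2. Related Work

The price of fairness originates with Bertsimas et al. (2011) and Caragiannis et al. (2012). The former bound the loss from proportional and max-min fairness over convex utility sets. Bertsimas et al. (2012) treat $\alpha$-fairness, including the egalitarian scheme. Gur et al. (2021) give tight bounds for job allocations with provider guarantees. Breugem and Van Wassenhove (2022) introduce the model studied here, and their Theorems 1 and 2 are our benchmark. When the percentages sum to one, the model selects the proportional solution of Kalai (1977).

Two later papers give exact results that correspond to special cases. Cao et al. (2023) derive tight bounds for proportional and max-min fairness with arbitrary maximum achievable utilities. The first stage of their max-min scheme amounts to percentages proportional to these utilities. Celine et al. (2027) determine the exact price of weighted equitability in cake cutting, for both unweighted and weighted welfare. In our terms, the unweighted case has equal maximum achievable utilities. The weighted case has percentages proportional to the squares of these utilities. We claim no priority for these three cases. In each, the percentages sum to one, and one vector determines both the percentages and the maximum achievable utilities. We let the two vectors vary independently, and we allow part of the total to remain unassigned.

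Our proofs borrow three ideas. The reduction to a knapsack problem through a hyperplane is due to Bertsimas et al. (2011). Mixing with the efficient allocation, used for Theorem 4, extends an argument of Breugem and Van Wassenhove (2022). The approximation scheme uses standard state trimming (Ibarra and Kim 1975, Woeginger 2000). The main new step is to separate the utility set from all permitted share vectors at once. The smallest coefficient of the hyperplane then becomes a variable, and optimizing over it yields a second type of worst-case instance, which is needed only when the percentages sum to less than one.

## 3. Problem Formulation and Definitions

### 3.1. Resource Allocation

Let $N=\{1,\dots,n\}$, with $n\ge2$, be the set of players. For a vector $x$ and $A\subseteq N$, write $x(A)=\sum_{i\in A}x_i$. Vector inequalities are componentwise, $e_i$ is the $i$th unit vector, and $a^+=\max\{a,0\}$. The feasible utility vectors form a set $U\subseteq\mathbb R^n_+$.

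**Assumption 1.** *The set $U$ is compact and convex. It is monotone: $u\in U$ and $0\le u'\le u$ imply $u'\in U$. Each maximum achievable utility $\bar u_i=\max_{u\in U}u_i$ is positive.*

Let $\mathcal U(\bar u)$ be the family of such sets with a given vector $\bar u$. Each contains the points $\bar u_ie_i$. We write $\bar u_{\min}$ and $\bar u_{\max}$ for the extreme entries of $\bar u$, and $r=\bar u_{\min}/\bar u_{\max}$.

### 3.2. Outcome Constraints

A priority vector is a vector $\omega\ge0$ with $\sigma=\omega(N)\le1$. Put
$$\mu=\min_i\omega_i,\qquad \rho=1-\sigma,\qquad c_i=\omega_i/\bar u_i .$$
Thus $\rho$ is the unassigned share. The fairness scheme $S_\omega$ maximizes $u(N)$ over $u\in U$ subject to $u_i\ge\omega_iu(N)$ for all $i$. With $P=\{p\ge\omega: p(N)=1\}$, its value is
$$\mathrm{FAIR}(U)=\max\{\phi\ge0:\phi p\in U\text{ for some }p\in P\}>0 .$$
For every $\gamma\in\mathbb R^n$,
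$$\min_{p\in P}\gamma\cdot p=\gamma\cdot\omega+\rho\min_i\gamma_i. \tag{1}$$

### 3.3. The Price of Fairness

An allocation is efficient if it attains $\mathrm{SYSTEM}(U)=\max_{u\in U}u(N)$. The price of fairness is
$$\mathrm{POF}(U,S_\omega)=1-\mathrm{FAIR}(U)/\mathrm{SYSTEM}(U).$$
In our notation, Breugem and Van Wassenhove (2022, Theorem 2) prove $\mathrm{POF}(U,S_\omega)\le1-1/B$, where
$$B=\max_{1\le x\le n-1+r}\Big\{\rho+\mu x+\frac{xF(x)}r\Big\},\qquad F(x)=\min\{\sigma-\mu x,\ \bar u_{\min}c(N)-r\mu x\}. \tag{2}$$
We use (2) only for comparison.

## 4. The Exact Price of Asymmetric Outcome Constraints

This section states the results and closes with a managerial summary. The proofs are in the appendix.

### 4.1. Exact Bound for $\sigma\le1$

Consider a nonempty set $A\subsetneq N$, a player $k\notin A$, and $\delta\in[0,1]$. Call $(A,k,\delta)$ *admissible* if $\bar u(A)+\delta\bar u_k\ge\bar u_{\max}$. Define
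$$h(A)=\max\Big\{\max_{j\in A}c_j,\ \frac{\omega(A)+\rho}{\bar u(A)}\Big\},$$
$$\Psi(A,k,\delta)=\big(\bar u(A)+\delta\bar u_k\big)\big(c(N\setminus A)+(1-\delta)h(A)\big),$$
and let $R(\omega,\bar u)$ be the maximum of $\Psi$ over admissible triples.

**Theorem 1.** *For every $n\ge2$, every positive vector $\bar u$, and every priority vector $\omega$,*
$$\max_{U\in\mathcal U(\bar u)}\mathrm{POF}(U,S_\omega)=1-\frac1{R(\omega,\bar u)}.$$
*The maximum is attained by a set $\{u:0\le u\le\bar u,\ \gamma\cdot u\le1\}$ with $\gamma\ge0$.*

In the worst case, the players share one unit of a resource. The efficient allocation serves $A$ fully and gives $k$ a fraction $\delta$ of her maximum. Each player outside $A$ needs the whole resource to reach her maximum. The players in $A$ together need $1-\delta$ units, and the two terms of $h(A)$ describe how this need is divided. Either one member of $A$ accounts for all of it, or all members consume at the same rate per unit of utility. The second pattern makes the unassigned share costly as well. If $\sigma=1$, the second term is an average of the $c_j$, $j\in A$, and can be dropped.

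For fixed $(A,k)$, the function $\Psi$ is a concave quadratic in $\delta$. If $h(A)=0$, then $\delta=1$ is optimal. Otherwise, the optimum is the admissible value closest to
$$\frac12\Big(1+\frac{c(N\setminus A)}{h(A)}-\frac{\bar u(A)}{\bar u_k}\Big). \tag{3}$$

Theorem 1 implies $R\le B$, and the difference can be large. For $\omega=e_1$ and $\bar u=(1,\varepsilon,\dots,\varepsilon)$ with $\varepsilon\le1$, we have $R=1+(n-1)\varepsilon$ and $B=n-1+\varepsilon$.

**Remark 1.** The bound is also approached by sets in $\mathcal U(\bar u)$ on which every fair allocation is Pareto optimal. Adding a Pareto-improvement step to $S_\omega$ therefore does not lower it.

### 4.2. Special Case of Ordered Players

Write $A_s=\{1,\dots,s\}$.

**Theorem 2.** *Suppose that $\bar u_1\ge\dots\ge\bar u_n>0$ and $c_1\le\dots\le c_n$. Then*
$$R(\omega,\bar u)=\max_{\substack{1\le s\le n-1\\0\le\delta\le1}}\big(\bar u(A_s)+\delta\bar u_{s+1}\big)\Big(\sum_{i>s}c_i+(1-\delta)\max\Big\{c_s,\frac{\omega(A_s)+\rho}{\bar u(A_s)}\Big\}\Big).$$

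By (3), this takes $O(n)$ arithmetic operations after sorting. The players can be ordered in this way if the maximum achievable utilities are equal, or if players with smaller maxima have weakly larger percentages. The same is true if $\omega_i$ is proportional to $\bar u_i^{\,a}$ for some $a\le1$.

### 4.3. Bound for High-Level Parameters

Suppose next that only $n$, $\mu$, $\sigma$, and $r$ are known. For $s\in\{1,\dots,n-1\}$ and $\delta\in[0,1]$, define
$$\Phi(s,\delta)=(s+\delta r)\Big(\frac{\sigma-s\mu}r+(1-\delta)\Big(\mu+\frac\rho s\Big)\Big).$$

**Theorem 3.** *Fix $n\ge2$, $r\in(0,1]$, and $0\le n\mu\le\sigma\le1$. Over all priority vectors and all utility sets that satisfy Assumption 1 and have these parameters, the largest price of fairness is $1-1/\max_{s,\delta}\Phi(s,\delta)$.*

With $x=s+\delta r$, we can write
$$\Phi(s,\delta)=\rho\,\frac{(1-\delta)x}s+\mu x+\frac{x(\sigma-\mu x)}r. \tag{4}$$
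Compare this with the branch $F(x)=\sigma-\mu x$ of (2). The term $\rho$ is multiplied by a factor that is below one whenever $\delta>0$, and $x$ is confined to the intervals $[s,s+r]$. The other branch of (2) uses $c(N)$, which Theorem 3 does not, so (2) can be smaller than the bound of Theorem 3 when $r<1$. For $r=1$, the branches coincide, and we can settle the question of tightness.

**Corollary 1.** *Let $r=1$ and $0<\sigma<1$. Some instance with parameters $n,\mu,\sigma$ attains the bound $1-1/B$ if and only if $\mu>0$ and $\sigma/\mu$ is an odd integer no larger than $2n-3$. Otherwise, the largest price for these parameters is strictly smaller.*

### 4.4. Bound for a Known Efficient Allocation

Current operations may reveal the shares $\omega^\star\ge0$, with $\omega^\star(N)=1$, of an efficient allocation $t\omega^\star$. Its total $t$ necessarily satisfies
$$\bar u_{\max}\le t\le\bar t:=\min_{i:\,\omega_i^\star>0}\bar u_i/\omega_i^\star .$$
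Define
$$R^\star(t)=\min\Big\{\theta+t\sum_{i}\frac{(\omega_i-\theta\omega_i^\star)^+}{\bar u_i}\ :\ \theta\ge0,\ \sum_i\max\{\omega_i,\theta\omega^\star_i\}\ge1\Big\}. \tag{5}$$

**Theorem 4.** *Let $\omega$ be a priority vector, and let $\bar u_{\max}\le t\le\bar t$. Among the sets in $\mathcal U(\bar u)$ for which $t\omega^\star$ is efficient, the largest price of fairness is $1-1/R^\star(t)$. If $\omega^\star$ is given but $t$ is not, the largest price is $1-1/R^\star(\bar t)$.*

This is the sharp form of the calibration in Theorem 2 of Breugem and Van Wassenhove (2022). Problem (5) minimizes a convex piecewise linear function on a half-line. It suffices to check the endpoint and the feasible breakpoints $\omega_i/\omega_i^\star$.

### 4.5. Computing the Bound

**Theorem 5.** *Let $\omega$ and $\bar u$ be rational and encoded in binary.*

*(a) Deciding whether $R(\omega,\bar u)$ is at least a given rational number is NP-complete, even for $\sigma=1$.*

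*(b) For rational $\varepsilon\in(0,1)$, an admissible triple with value $\Psi\ge(1-\varepsilon)R(\omega,\bar u)$ can be found in time polynomial in the input size and $1/\varepsilon$.*

By (a), no formula for the general case can be evaluated in polynomial time unless P = NP. The triple in (b) gives the valid bound $1-(1-\varepsilon)/\Psi$, which exceeds the exact worst-case price by at most $\varepsilon$.

### 4.6. Managerial Summary

The appropriate bound depends on what the decision maker knows. Theorem 3 serves an early discussion in which only the range of the maximum achievable utilities is known. Theorem 1 applies once each has been estimated, and Theorem 4 once the efficient shares are known too. In each case, some instance consistent with the information reaches the bound. A lower guarantee therefore requires more knowledge of the operations.

## 5. An Application in Health Delivery

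Breugem and Van Wassenhove (2022) study a program with low-impact and high-impact clients. A donor requires a share $\sigma$ for the second group, so $\omega=(0,\sigma)$. Suppose that this group has the smaller maximum client volume, and scale so that $\bar u=(1,r)$. Theorem 2 gives $R=\max_{0\le\delta\le1}(1+\delta r)(\sigma/r+(1-\delta)\rho)$. By (3),
$$R=\begin{cases}\rho+\sigma/r, & \sigma\le\frac{1-r}{2-r},\\[3pt] (1+r\rho)^2/(4r\rho), & \frac{1-r}{2-r}\le\sigma\le\frac{1+r}{2+r},\\[3pt] \sigma+\sigma/r, & \sigma\ge\frac{1+r}{2+r}.\end{cases}$$
In comparison, $B=\rho+\sigma+\sigma/r$.

For $r=1$ and $\sigma\le2/3$, the exact worst-case price is $(\sigma/(2-\sigma))^2$, whereas the earlier bound is $\sigma/(1+\sigma)$. The price of a small target is thus of second order in the target. At $\sigma=0.2$, the two values are 1.23% and 16.7%. At $\sigma=0.5$, they are 11.1% and 33.3%. If, in the latter case, the efficient shares are known to be $(0.8,0.2)$, Theorem 4 gives 8.6%. The earlier calibrated bound is 27.3%.

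## 6. An Application in Vaccine Allocation

The vaccine instances of Breugem and Van Wassenhove (2022) have $\bar u$ proportional to $(8700,3200,1300)$ for the age groups 85+, 75–84, and 65–74, which we number 1, 2, and 3. The percentages sum to one, are proportional to $\bar u_i$ among the prioritized groups, and are zero elsewhere. Table 1 evaluates Theorem 1 by enumerating the pairs $(A,k)$.

**Table 1.** Bounds and realized prices (%)

| Groups | Prioritized | Earlier bound | Theorem 1 | Maximizing triple | Realized price |
|---|---|---|---|---|---|
| 1, 2 | 1, 2 | 46.4 | 31.6 | $(\{1\},2,0)$ | 31.6 |
| 1, 2 | 1 | 26.9 | 26.9 | $(\{2\},1,1)$ | 0.0 |
| 1, 2, 3 | 1, 2, 3 | 75.0 | 49.5 | $(\{1\},2,9/64)$ | 49.4 |
| 1, 2, 3 | 1, 2 | 68.2 | 40.5 | $(\{3\},1,1)$ | 31.6 |
| 1, 2, 3 | 1 | 53.5 | 34.1 | $(\{2,3\},1,1)$ | 0.0 |

*Note.* The earlier bounds and the realized prices (without diminishing returns) are from Table 3 of Breugem and Van Wassenhove (2022).

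When every group is prioritized, the gap between the bound and the realized price all but disappears. In the other rows, the remaining gap is unavoidable given only $\omega$ and $\bar u$. Without diminishing returns, the efficient shares are $\omega^\star=e_1$. Theorem 4 then gives $R^\star(\bar t)=\bar u_1c(N)$, which reproduces all five realized prices.

## 7. Conclusion

We determined the worst-case price of outcome constraints over compact, convex, and monotone utility sets, for arbitrary percentages and positive maximum achievable utilities. We also obtained exact bounds under coarser and finer information, and we showed how to compute the general bound to any precision.

Two questions remain. We have not determined the worst case when $c(N)$ is given together with the parameters of Theorem 3, but the individual entries of $\omega$ and $\bar u$ are not. Targets for overlapping groups, such as young clients and poor clients, also remain open. The separation argument below extends to them, but the description of the vertices does not.

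## Appendix. Mathematical Proofs

### A.1. Proof of Theorem 1

**Lemma 1.** *For every $U\in\mathcal U(\bar u)$, there is a vector $\gamma$ such that $0\le\gamma_i\le1/\bar u_i$ for all $i$, $\gamma\cdot u\le1$ for all $u\in U$, and*
$$1/\mathrm{FAIR}(U)\le\gamma\cdot\omega+\rho\min_i\gamma_i .$$

*Proof.* Let $\phi=\mathrm{FAIR}(U)$. Let $K$ be the convex set of vectors that strictly exceed $\phi p$ in every coordinate for some $p\in P$. If $K$ met $U$, monotonicity would give $\phi'p\in U$ for some $\phi'>\phi$, which is impossible. Hence there are $\gamma\ne0$ and $\beta$ with $\gamma\cdot u\le\beta\le\gamma\cdot z$ for all $u\in U$ and $z\in K$.

Since $K$ is closed under increasing coordinates, $\gamma\ge0$. Since $\bar u_ie_i\in U$, we have $\gamma_i\bar u_i\le\beta$ for all $i$. So $\beta>0$, and we scale to $\beta=1$. Letting $z\to\phi p$ gives $\gamma\cdot p\ge1/\phi$ for every $p\in P$. Now apply (1). □

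**Upper bound.** Write $R=R(\omega,\bar u)$. Let $v$ be efficient in $U$, and let $X=v(N)\ge\bar u_{\max}$. Consider the polytope
$$Q=\{(\gamma,m):0\le m\le\gamma_i\le1/\bar u_i\ \text{for all }i,\ \ \gamma\cdot v\le1\}.$$
Let $(\gamma,m)$ be a vertex of $Q$ that maximizes $Y=\gamma\cdot\omega+\rho m$. Lemma 1 gives $\mathrm{SYSTEM}(U)/\mathrm{FAIR}(U)\le XY$. We show that $XY\le R$.

If $\bar u_i=\bar u_{\max}$ and $k\neq i$, then $(\{i\},k,0)$ is admissible. The second term of $h$ gives
$$R\ge\bar u_{\max}c(N)+\rho\ge1. \tag{A.1}$$
On $Q$ we have $Y\le c(N)+\rho/\bar u_{\max}$, so (A.1) settles the case $X=\bar u_{\max}$. Assume from now on that $X>\bar u_{\max}$. Because $mX\le\gamma\cdot v\le1$, we have $m<1/\bar u_{\max}$.

Call player $i$ *interior* if $m<\gamma_i<1/\bar u_i$. The coordinate of an interior player can be moved slightly in either direction without violating the constraints $0\le m\le\gamma_\ell\le1/\bar u_\ell$, $\ell\in N$. If $m>0$, the same holds for the joint move of $m$ and all coordinates equal to $m$. These moves are linearly independent. If two were available, a nonzero combination would keep $\gamma\cdot v$ fixed, and $(\gamma,m)$ would not be a vertex. Two cases remain.

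*Case 1: $m=0$ and at most one player is interior.* If $\gamma=0$, then $Y=0$. Otherwise, let $Z=\{i:\gamma_i=0\}$. Let $j$ be the interior player if there is one, and any player outside $Z$ if there is none. Put $a=\gamma_j\bar u_j\in(0,1]$, $A=Z\cup\{j\}$, and $T=N\setminus A$. Then $\gamma_i=1/\bar u_i$ on $T$, and $Y=c(T)+ac_j$.

If $T$ is empty, then $(Z,j,1)$ is admissible and $XY\le\bar u(N)c_j=\Psi(Z,j,1)$.

Otherwise, let $k$ maximize $\bar u_k$ over $T$, and put $y=v_j/\bar u_j\in[0,1]$. From $\gamma\cdot v\le1$ we get $v(T)\le(1-ay)\bar u_k$. Therefore,
$$X\le\bar u(Z)+y\bar u_j+(1-ay)\bar u_k\le\max\{\bar u(Z)+\bar u_k,\ \bar u(A)+(1-a)\bar u_k\},$$
because the middle expression is affine in $y$.

- If $X\le\bar u(Z)+\bar u_k$, then $X>\bar u_{\max}$ shows that $Z$ is nonempty and $(Z,k,1)$ is admissible. Since $Y\le c(N\setminus Z)$, we obtain $XY\le\Psi(Z,k,1)$.
- If $X\le\bar u(A)+(1-a)\bar u_k$, then $(A,k,1-a)$ is admissible. Since $c_j\le h(A)$, we obtain $XY\le\Psi(A,k,1-a)$.

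*Case 2: $m>0$ and no player is interior.* Let $A=\{i:\gamma_i=m\}$ and $T=N\setminus A$. Then $\gamma_i=1/\bar u_i$ on $T$, and $Y=c(T)+m(\omega(A)+\rho)$. The set $A$ is nonempty, since otherwise $X\le\bar u_{\max}\,\gamma\cdot v\le\bar u_{\max}$. If $T$ is empty, then $XY=Xm\le1\le R$. Otherwise, let $k$ maximize $\bar u_k$ over $T$.

- If $m\bar u(A)\ge1$, then $X\le1/m\le\bar u(A)$. So $(A,k,0)$ is admissible, and
$$XY\le\bar u(A)c(T)+\omega(A)+\rho\le\Psi(A,k,0).$$
- If $m\bar u(A)<1$, put $\delta=1-m\bar u(A)$. From $\gamma\cdot v\le1$ and $m\bar u_k<1$,
$$X\le v(A)+\bar u_k\big(1-m\,v(A)\big)\le\bar u(A)+\delta\bar u_k .$$
So $(A,k,\delta)$ is admissible. Also $Y\le c(T)+(1-\delta)h(A)$, and hence $XY\le\Psi(A,k,\delta)$.

**Attainment.** Let $(A,k,\delta)$ attain $R$. Admissibility gives $\bar u(A)\ge\bar u_{\max}-\delta\bar u_k$, so
$$(1-\delta)/\bar u(A)\le1/\bar u_{\max}. \tag{A.2}$$
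Set $\gamma_i=1/\bar u_i$ for $i\notin A$. If $h(A)=c_j$ for some $j\in A$, set $\gamma_j=(1-\delta)/\bar u_j$ and $\gamma_i=0$ on $A\setminus\{j\}$. Otherwise, set $\gamma_i=(1-\delta)/\bar u(A)$ on all of $A$. By (A.2), this value is then $\min_i\gamma_i$. In both cases, $\gamma_i\bar u_i\le1$ for all $i$, and
$$\sum_{i\in A}\gamma_i\bar u_i=1-\delta,\qquad \gamma\cdot\omega+\rho\min_i\gamma_i\ge c(N\setminus A)+(1-\delta)h(A).$$
The set $U=\{u:0\le u\le\bar u,\ \gamma\cdot u\le1\}$ thus belongs to $\mathcal U(\bar u)$. It contains $\sum_{i\in A}\bar u_ie_i+\delta\bar u_ke_k$, so $\mathrm{SYSTEM}(U)\ge\bar u(A)+\delta\bar u_k$. If $\phi p\in U$ with $p\in P$, then $\phi\,\gamma\cdot p\le1$. By (1), this gives $1/\mathrm{FAIR}(U)\ge c(N\setminus A)+(1-\delta)h(A)$. Multiplying the two inequalities yields $\mathrm{SYSTEM}(U)/\mathrm{FAIR}(U)\ge R$. □

*Proof of Remark 1.* The set just constructed is $\{u\ge0:g(u)\le1\}$, where $g(u)=\max\{\gamma\cdot u,\max_iu_i/\bar u_i\}$. For $\varepsilon\in(0,1)$, let
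$$g_\varepsilon(u)=(1-\varepsilon)g(u)+\varepsilon\sum_iu_i/\bar u_i,\qquad U_\varepsilon=\{u\ge0:g_\varepsilon(u)\le1\}.$$
The function $g_\varepsilon$ is convex, positively homogeneous, and strictly increasing in each coordinate, with $g_\varepsilon(\bar u_ie_i)=1$. Hence $U_\varepsilon\in\mathcal U(\bar u)$. A fair allocation in $U_\varepsilon$ cannot be scaled up, so it has $g_\varepsilon=1$ and is Pareto optimal. Finally, $g\le g_\varepsilon\le(1+n\varepsilon)g$ gives $U/(1+n\varepsilon)\subseteq U_\varepsilon\subseteq U$. The prices therefore converge as $\varepsilon\to0$. □

### A.2. Proof of Theorem 2

The stated expression is $\max_{s,\delta}\Psi(A_s,s+1,\delta)$, and all these triples are admissible. It remains to bound an arbitrary admissible triple $(A,k,\delta)$ by one of them. Put $s=|A|$, $T=N\setminus A$, and $T_s=N\setminus A_s$. Let $X$ and $Y$ be the two factors of $\Psi(A,k,\delta)$.

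Suppose first that $\delta=1$ or that $h(A)=c_j$ for some $j\in A$. (If $\delta=1$, take any $j\in A$.) The ordering gives
$$X=(1-\delta)\bar u(A)+\delta\bar u(A\cup\{k\})\le\bar u(A_s)+\delta\bar u_{s+1},$$
$$Y=\delta c(T)+(1-\delta)c(T\cup\{j\})\le c(T_s)+(1-\delta)c_s .$$
Hence $XY\le\Psi(A_s,s+1,\delta)$.

Otherwise, put $m=(1-\delta)/\bar u(A)$. By (A.2), $0<m\le1/\bar u_1$. The numbers $c_i(1-m\bar u_i)$ are then nonnegative and nondecreasing in $i$. Using $\omega(A)+\rho=1-\omega(T)$, we get
$$Y=m+\sum_{i\in T}c_i(1-m\bar u_i)\le m+\sum_{i\in T_s}c_i(1-m\bar u_i)=c(T_s)+m\big(\omega(A_s)+\rho\big). \tag{A.3}$$
Let $x_1=1-m\bar u(A)=\delta$ and $x_2=1-m\bar u_k$. Then $1-mX=x_1x_2\ge0$.

If $m\bar u(A_s)\ge1$, then $X\le1/m\le\bar u(A_s)$, and (A.3) gives
$$XY\le\bar u(A_s)c(T_s)+\omega(A_s)+\rho\le\Psi(A_s,s+1,0).$$

If $m\bar u(A_s)<1$, let $y_1=1-m\bar u(A_s)$, $y_2=1-m\bar u_{s+1}$, and $X'=\bar u(A_s)+y_1\bar u_{s+1}$. The ordering implies $0<y_1\le\min\{x_1,x_2\}$ and $y_1+y_2\le x_1+x_2$. Therefore,
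$$1-mX'=y_1y_2\le y_1(x_1+x_2-y_1)=x_1x_2-(x_1-y_1)(x_2-y_1)\le1-mX .$$
So $X\le X'$. By (A.3), $Y\le c(T_s)+(1-y_1)h(A_s)$. Hence $XY\le\Psi(A_s,s+1,y_1)$. □

### A.3. Proof of Theorem 3 and Corollary 1

Scale so that $\bar u_{\max}=1$. For attainment, let $(s,\delta)$ maximize $\Phi$. Take $\omega=(\mu,\dots,\mu,\sigma-(n-1)\mu)$, with $\bar u_i=1$ for $i\le s$ and $\bar u_i=r$ for $i>s$. Then $\Psi(A_s,s+1,\delta)\ge\Phi(s,\delta)$, and Theorem 1 provides a utility set with at least the stated price.

For the upper bound, take $\gamma$ from Lemma 1, and relabel the players so that $\gamma_1\le\dots\le\gamma_n\le1/r$. Let $v$ be efficient, and put $X=v(N)\in[1,n-1+r]$. Define $s=\min\{\lfloor X\rfloor,n-1\}$ and $d=X-s\in[0,1]$. Note that $d\le r$ if $s=n-1$.

Let $z=(\gamma_1+\dots+\gamma_s)/s$ and $g=\gamma_{s+1}$. Since $0\le v_i\le1$ for all $i$, we have $sz+dg\le\gamma\cdot v\le1$. Since $\omega_i\ge\mu$ for all $i$ and $\gamma_1\le z$, Lemma 1 gives
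$$\frac1{\mathrm{FAIR}(U)}\le L(z,g):=(s\mu+\rho)z+\mu g+\big(\sigma-(s+1)\mu\big)G,$$
where $G=g$ if $s=n-1$, and $G=1/r$ otherwise.

We maximize $L$ over $\{0\le z\le g\le1/r,\ sz+dg\le1\}$. The function $L$ is affine and nondecreasing in both variables. At $(1/r,1/r)$, we have $sz+dg=X/r\ge1$. Moving toward this point shows that the maximum is attained on the segment where $sz+dg=1$, and hence at one of its endpoints. There are three possible endpoints.

1. *The point $(1/X,1/X)$.* If $s=n-1$, then $XL=1\le\Phi(1,0)$. Otherwise, $X\le s+1$ gives
$$XL=(s+1)\mu+\rho+X\big(\sigma-(s+1)\mu\big)/r\le\Phi(s+1,0).$$
2. *The point $((1-d/r)/s,\,1/r)$, if $d\le r$.* Here $XL=\Phi(s,d/r)$.
3. *The point $(0,1/d)$, if $d>r$.* Here $s\le n-2$, and
$$XL=(s+d)\Big(\frac\mu d+\frac{\sigma-(s+1)\mu}r\Big).$$
This expression is convex in $d\in[r,1]$. It equals $\Phi(s,1)$ at $d=r$, and $\Phi(s+1,0)-\rho$ at $d=1$.

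In all cases, $\mathrm{SYSTEM}(U)/\mathrm{FAIR}(U)\le\max\Phi$. □

*Proof of Corollary 1.* For $r=1$, we have $B=\max_{1\le x\le n}q(x)$, where $q(x)=\rho+(\sigma+\mu)x-\mu x^2$. With $x=s+\delta$, Equation (4) becomes
$$\Phi(s,\delta)=q(x)-\rho\,\delta(x-1)/s .$$
Because $\rho>0$, the subtracted term vanishes only at $\delta=0$. So $\max\Phi=B$ exactly when $q$ is maximized at an integer in $\{1,\dots,n-1\}$, and $\max\Phi<B$ otherwise. The unique maximizer of $q$ on $[1,n]$ is $n$ if $\mu=0$, and $\min\{n,(\sigma/\mu+1)/2\}$ if $\mu>0$. The claim follows from Theorem 3. □

### A.4. Proof of Theorem 4

Let $w_i(\theta)=(\omega_i-\theta\omega^\star_i)^+$. Write the objective and the constraint function of (5) as
$$f(\theta)=\theta+t\sum_i\frac{w_i(\theta)}{\bar u_i},\qquad M(\theta)=\theta+\sum_iw_i(\theta).$$
Both are continuous, $M(1)\ge1$, and $f(\theta)\ge\theta$. So the minimum in (5) is attained. Put $v=t\omega^\star$.

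**Upper bound.** Suppose that $v$ is efficient in $U$, and let $\theta$ be feasible in (5). The vector
$$z=\frac\theta t\,v+\sum_i\frac{w_i(\theta)}{\bar u_i}\,\bar u_ie_i$$
is a nonnegative combination of points of $U$, with total weight $f(\theta)/t>0$. Thus $tz/f(\theta)\in U$. Since $z\ge\omega$ and $z(N)=M(\theta)\ge1$, some $p\in P$ satisfies $p\le z$. Monotonicity gives $\mathrm{FAIR}(U)\ge t/f(\theta)$.

**Attainment.** Let $U$ consist of all nonnegative vectors that lie below a convex combination of $v,\bar u_1e_1,\dots,\bar u_ne_n$. Since $v\le\bar u$, we have $U\in\mathcal U(\bar u)$. Since $t\ge\bar u_{\max}$, the point $v$ is efficient.

Let $\phi=\mathrm{FAIR}(U)$. There are $p\in P$ and convex weights $\lambda_0,\dots,\lambda_n$ such that $\phi p\le\lambda_0v+\sum_i\lambda_i\bar u_ie_i$. Put $\theta_0=\lambda_0t/\phi$ and $y_i=\lambda_i\bar u_i/\phi$. Then
$$p\le\theta_0\omega^\star+y,\qquad t/\phi=\theta_0+t\sum_iy_i/\bar u_i .$$
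Because $p\ge\omega$, we have $y_i\ge w_i(\theta_0)$. Let $E=\sum_i(y_i-w_i(\theta_0))\ge0$. Summing the first relation gives $1\le M(\theta_0)+E$. Since $t/\bar u_i\ge1$, the second gives $t/\phi\ge f(\theta_0)+E$.

If $M(\theta_0)\ge1$, then $t/\phi\ge f(\theta_0)\ge R^\star(t)$. Otherwise, choose $\theta>\theta_0$ with $M(\theta)=1$. The difference $f-M=\sum_i(t/\bar u_i-1)w_i$ is nonincreasing, so
$$R^\star(t)\le f(\theta)\le1+f(\theta_0)-M(\theta_0)\le f(\theta_0)+E\le t/\phi .$$
This proves the first claim. The second follows because $R^\star(t)$ is nondecreasing in $t$. □

### A.5. Proof of Theorem 5

**(a)** A pair $(A,k)$ is a certificate, because its optimal $\delta$ is rational and is given by (3) and the rule stated there. For hardness, we reduce from the NP-complete problem Partition (Karp 1972). Given positive integers $a_2,\dots,a_n$ with sum $2H$, it asks whether some subset has sum $H$.

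Set $\bar u_1=D=2H+1$ and $\bar u_i=a_i$ for $i\ge2$. Let $\omega_i=\kappa\bar u_i^2$, with $\kappa$ chosen so that $\sigma=1$. Then $c_i=\kappa\bar u_i$, and $h(A)=\kappa\bar u_j$, where $j$ maximizes $\bar u_j$ over $A$. Thus $\Psi=\kappa XW$, with
$$X=\bar u(A)+\delta\bar u_k,\qquad W=\bar u(N\setminus A)+(1-\delta)\bar u_j .$$
We have $X+W=D+2H+\delta\bar u_k+(1-\delta)\bar u_j\le2(D+H)$. Hence $\Psi\le\kappa(D+H)^2$, with equality only if $X=W=D+H$.

Player 1 is the only player with maximum $D$, and $j\ne k$. So equality forces either $\delta=1$ and $k=1$, or $\delta=0$ and $j=1$. In both cases, $X=D+a(A\setminus\{1\})$, and therefore $a(A\setminus\{1\})=H$. Conversely, if $a(I)=H$, then $(I,1,1)$ is admissible and gives equality. Thus $R\ge\kappa(D+H)^2$ if and only if the Partition instance has a solution.

**(b)** Let $\eta=1+\varepsilon/(2n)$. For each $k$, process the other players one at a time, assigning each to $A$ or to $T$. Label a partial assignment by
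$$\big(\bar u(A),\ \omega(A),\ c(T),\ \max\nolimits_{j\in A}c_j\big),$$
where an empty maximum is zero. Two labels share a cell if, in each coordinate, both entries are zero or both lie in the same interval $[\eta^\ell,\eta^{\ell+1})$, $\ell\in\mathbb Z$. At each step, extend every retained assignment in both ways. Then keep, in each cell, one assignment with the largest $\bar u(A)$.

All nonzero entries have logarithms bounded in absolute value by a polynomial in the input size. So the number of cells is polynomial in the input size and $1/\varepsilon$.

We claim that after $i$ steps, every partial assignment $(A,T)$ has a retained counterpart $(A',T')$ with two properties. First, $\bar u(A)\le\bar u(A')\le\eta^i\bar u(A)$. Second, each of the other three entries is at least $\eta^{-i}$ times the corresponding entry for $(A,T)$. Extending both assignments in the same way preserves these inequalities. Passing to the retained member of a cell does not decrease $\bar u(A')$, and it changes each entry by a factor of at most $\eta$. The claim follows by induction.

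Apply the claim to an optimal triple $(A,k,\delta)$. Its counterpart $A'$ is nonempty, $(A',k,\delta)$ is admissible, and the first factor of $\Psi$ has not decreased. Moreover, $c(N\setminus A')\ge\eta^{-n}c(N\setminus A)$ and $h(A')\ge\eta^{-2n}h(A)$. Hence
$$\Psi(A',k,\delta)\ge\eta^{-2n}R\ge e^{-\varepsilon}R\ge(1-\varepsilon)R .$$
The algorithm optimizes $\delta$ for every retained pair that has an admissible $\delta$, and returns the best triple. □
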